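# Exploration Using With-Replacement Sampling of Actions Is Inadmissible

Claude

*Autonomous unpublished manuscript*

**Abstract:** An agent searching for a goal in an unknown Markov decision process can always choose its actions uniformly at random. Carden and Walker showed that sampling actions without replacement improves on this uniformly when there are two states, but can be slower when there are three. This paper asks whether any strategy is a uniform improvement. For every number of states and every number of actions greater than one, we construct a strategy whose hitting time is stochastically no larger than that of random selection on every process, and has a strictly smaller mean on almost every process. We characterize exactly the processes on which a strategy that is never slower can be faster, and show that no such improvement exists unless the number of states is known. Finally, a strategy that is never slower can at most halve the expected hitting time from the most remote state. The factor of two is sharp for every number of states.

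**Keywords:** exploration; admissibility; without-replacement sampling; stochastic shortest path; reinforcement learning; Markov decision processes

## 1. Introduction

Some improvements to a random procedure come at no risk. Suppose that two coins fail with unknown probabilities $q_1$ and $q_2$, and that two tosses are allowed. Picking a coin at random for each toss gives two failures with probability $(q_1+q_2)^2/4$. Tossing each coin once lowers this by $(q_1-q_2)^2/4$. The saving is a square, so it is available without knowing which coin is better. The saving can also be large. If one of $M$ keys opens a door, random guessing takes $M$ attempts on average, and never repeating a guess takes $(M+1)/2$. A procedure that can be beaten in this way is called *inadmissible*, and since Stein [1], inadmissibility has been a basic question to ask of any default method.

In reinforcement learning, the default method of exploration is to choose actions uniformly at random. It is the exploratory part of $\epsilon$-greedy learning, and it is provably efficient in some environments and exponentially slow in others [2]. Many alternatives favor actions that have seldom been tried. The simplest is *balanced wandering*, used in the $E^3$ algorithm of Kearns and Singh [3], which samples the actions of each state without replacement.

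The closest work to ours is that of Carden and Walker [4], who asked whether balanced wandering always reaches a goal state at least as quickly as random selection. They proved that it does for two states, gave counterexamples for three or more, and asked for a complete characterization of when it fails. Other comparisons also stop short of a uniform improvement. Fang, Samorodnitsky and Xu [5] obtain smaller cover times for a count-based walk on particular families of graphs. Holroyd and Propp [6] show that walks which cycle through their options reproduce random-walk hitting times in the long run. In the much larger class of all computable environments, Leike and Hutter [7] prove that no policy can be uniformly improved.

These results suggest that the two-state case is an accident. We show that it is the first case of a general construction, in which $(q_1-q_2)^2$ becomes the square of a determinant. Random selection is therefore inadmissible for every number of states. We then determine the processes on which a risk-free improvement is possible, over all history-dependent strategies. We also show that the factor of two in the example of the keys persists, both as an upper limit and as a value that can be approached.

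Section 2 gives the model and states the hypothesis. Section 3 proves it. Section 4 proves that the strategy of Section 3 is faster on every process where a risk-free strategy can be. Section 5 finds the largest possible improvement. Section 6 lists some remaining questions.

## 2. Preliminaries

We use the model of [4]. A Markov decision process (MDP) has states $\{1,\dots,N\}$ and actions $\{1,\dots,M\}$, with $N,M\ge2$. The initial state is $1$ and the goal is $N$, which is assumed accessible from every state. Action $a$ moves the system from $i$ to $j$ with probability $\Pr(i,j,a)$.

Put $n=N-1$, and let $Q_a$ be the $n\times n$ matrix with entries $Q_a(i,j)=\Pr(i,j,a)$. The MDP is determined by the tuple $Q=(Q_1,\dots,Q_M)$. Write $\overline Q=\frac1M\sum_aQ_a$. We use $e_j$ for a standard basis vector, row or column as required, and $\mathbf 1$ for the column of ones.

A *history* of length $t$ is a sequence $\omega=(s_0,a_0,s_1,\dots,a_{t-1},s_t)$ of non-goal states and actions with $s_0=1$. Its *weight* is the monomial
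$$Q^\omega=\prod_{u<t}Q_{a_u}(s_u,s_{u+1}).$$
A *walk* is defined in the same way but may start anywhere.

A *strategy* $\sigma$ assigns to each history a distribution $\sigma(\cdot\mid\omega)$ for the next action. It may depend on $N$ and $M$, but not on $Q$. The probability of $\omega$ is $\sigma[\omega]Q^\omega$, where $\sigma[\omega]$ is the product of the action probabilities along $\omega$. Drawing a strategy at random at time zero gives another strategy, obtained by averaging these products.

Random Action Selection (RAS) is the strategy $\sigma(a\mid\omega)=1/M$. Let $\tau_\sigma$ and $\tau_R$ be the hitting times of the goal under $\sigma$ and RAS. The vector $h=(I-\overline Q)^{-1}\mathbf 1$ lists the expected RAS hitting times from each state, so $\mathbb E[\tau_R]=h(1)$.

For a non-goal state $i$, define
$$x_t(i,a)=\Pr(s_t=i,\ a_t=a),\qquad \nu_t(i)=\sum_ax_t(i,a),\qquad b_t(i,a)=x_t(i,a)-\frac{\nu_t(i)}M .$$
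These are homogeneous polynomials of degree $t$ in the entries of $Q$, so they can be evaluated at any tuple of real matrices. The coefficients of $x_t$ are non-negative. We call $b_t$ the *bias*. Treating $\nu_t$ as a row vector, we have the polynomial identity
$$\nu_{t+1}=\nu_t\overline Q+\sum_{i,a}b_t(i,a)\,Q_a(i,\cdot).\tag{1}$$
RAS has zero bias, so its vector is $\nu^R_t=e_1\overline Q^{\,t}$.

**Definition 1.** *A strategy is **safe** if $\mathbb E[\tau_\sigma]\le\mathbb E[\tau_R]$ on every MDP with $N$ states and $M$ actions. It is **strongly safe** if, on every such MDP, $\nu_t(i)\le\nu_t^R(i)$ for all $t$ and all non-goal states $i$.*

A strongly safe strategy satisfies $\Pr(\tau_\sigma>t)\le\Pr(\tau_R>t)$ for all $t$. It also costs no more than RAS under any non-negative costs on the non-goal states.

**Hypothesis 1.** *For every $N$ and $M$, some safe strategy satisfies $\mathbb E[\tau_\sigma]<\mathbb E[\tau_R]$ on almost every MDP.*

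The next definition will identify exactly where the inequality can be strict.

**Definition 2.** *A tuple of real square matrices is **degenerate** if $Q_1\varphi=\dots=Q_M\varphi$ for some vector $\varphi\ne0$. An MDP is **responsive** if*

1. *some history of positive weight visits every non-goal state, and*
2. *for every communicating class $C$ of $\overline Q$, including singletons, the tuple of $C\times C$ submatrices is not degenerate.*

Any MDP with positive entries and $\det(Q_1-Q_2)\ne0$ is responsive. Thus almost every MDP is responsive, and the random MDPs generated in [4] are responsive with probability one.

## 3. A Proof for Every $N$

We will express a polynomial as an expectation by matching its monomials to observable outcomes. This device is classical in unbiased estimation [8]. It also underlies Bernoulli factories, where polynomials built from minors have been used [9]. Here the outcomes must be histories, so we first identify monomials that can be observed.

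Regard a monomial $\mu$ as a directed multigraph on $\{1,\dots,n\}$, with an edge $i\to j$ labeled $a$ for each factor $Q_a(i,j)$. Let $\partial\mu$ be the sum of $e_j-e_i$ over its edges.

**Lemma 1.** *If the multigraph of $\mu$ is connected when directions are ignored, and $\partial\mu=e_i-e_1$, then $\mu$ is the weight of a history ending at $i$.*

**Proof.** Add an edge $i\to1$. Every vertex now has equal in-degree and out-degree, so by Euler's theorem a closed walk uses each edge once. Removing the added edge leaves the required history. □

**Theorem 1.** *For every $N,M\ge2$, there is a strongly safe strategy that satisfies $\mathbb E[\tau_\sigma]<\mathbb E[\tau_R]$ on every responsive MDP.*

The idea is visible in Equation (1). A bias usually moves probability between non-goal states, and the receiving state may be a trap. If the rows of a matrix $D$ are differences between actions, however, a bias given by a row of $\operatorname{adj}D$ changes only one coordinate, by the amount $\det D$. Multiplying the bias by $-\det D$ makes that change non-positive.

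**Proof.** A *design* consists of

- triples $(i_k,a_k,a_k')$ of a non-goal state and two actions, for $k=1,\dots,n$;
- a history $\omega_0$ that visits every non-goal state, whose last state we call $r$;
- for each $k$, a possibly empty walk from $k$ to $i_k$, whose weight we call $W_k$.

We require the history and the walks to have length at most $n^2$, so there are finitely many designs. Fix one. Let $D$ be the matrix whose $k$th row is $Q_{a_k}(i_k,\cdot)-Q_{a'_k}(i_k,\cdot)$, and put
$$W=Q^{\omega_0}\prod_{k=1}^nW_k^2,\qquad \beta_k=W\,(\det D)\,(\operatorname{adj}D)_{rk}.$$
Each $\beta_k$ is homogeneous of degree $T=\deg W+2n-1$.

Let $v=\sum_l(e_l-e_{i_l})$. A monomial of $\det D$ uses every row and column once, so its image under $\partial$ is $v$. A monomial of $(\operatorname{adj}D)_{rk}$ omits row $k$ and column $r$, so its image is $v+e_{i_k}-e_r$. Also $\partial W=e_r-e_1-2v$. Hence every monomial $\mu$ of $\beta_k$ has $\partial\mu=e_{i_k}-e_1$. It is connected because it contains $\omega_0$. By Lemma 1, there are constants $c_k(\omega)$, supported on histories of length $T$ ending at $i_k$, such that
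$$\beta_k=\sum_\omega c_k(\omega)Q^\omega .$$

Define a strategy that agrees with RAS except at time $T$, when
$$\sigma(a\mid\omega)=\frac1M-\varepsilon\sum_kc_k(\omega)\big(1\{a=a_k\}-1\{a=a_k'\}\big).$$
This is a probability distribution for a small $\varepsilon>0$ that depends only on the design. The last term of (1) vanishes for $t\neq T$, and for $t=T$ it equals
$$-\varepsilon M^{-T}\sum_k\beta_kD(k,\cdot)=-\varepsilon M^{-T}\,W(\det D)^2\,e_r .$$
Therefore $\nu_t=\nu_t^R$ for $t\le T$, and
$$\nu_t=\nu^R_t-\varepsilon M^{-T}\,W(\det D)^2\,e_r\overline Q^{\,t-T-1}\qquad(t>T).$$
The strategy is thus strongly safe. Summing over states and times gives
$$\mathbb E[\tau_R]-\mathbb E[\tau_\sigma]=\varepsilon M^{-T}\,W(\det D)^2\,h(r).\tag{2}$$

Now let the agent choose a design uniformly at random. The resulting strategy is strongly safe, so it remains to show that (2) is positive for some design when the MDP is responsive.

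Condition 1 of Definition 2 gives $\omega_0$ with $Q^{\omega_0}>0$. Joining successive first visits by shortest walks keeps its length below $n^2$. By Condition 2, for each class $C$ the vectors $Q_a(i,\cdot)-Q_{a'}(i,\cdot)$ with $i\in C$, restricted to $C$, span $\mathbb R^C$. Choose a basis among them and index it by $k\in C$. Since $k$ and $i_k$ communicate, we can take $W_k>0$. After ordering the classes, $D$ is block triangular with invertible diagonal blocks. Hence $W(\det D)^2>0$. □

For $N=M=2$, the simplest design with $\varepsilon=1/2$ says to use a different action at the second epoch. This is the first round of balanced wandering.

The case $N=3$, $M=2$, where balanced wandering first fails, also has a short explicit rule. Name the actions $+1$ and $-1$, and choose the first four at random. Let $\eta$ be their product, omitting the action that caused the first transition from state 1 to state 2. Choose the fifth action from the following table, and all later actions at random.

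| States $s_0s_1s_2s_3s_4$ | Fifth action |
|---|---|
| $11212$ or $11221$ | $\eta$ |
| $11122$ or $12121$ | $-\eta$ |
| any other sequence | random |

With $D=Q_{+1}-Q_{-1}$, summing over the first four actions gives
$$b_4(1,\pm1)=\pm\tfrac1{16}\overline Q(1,2)D(2,1)\det D,\qquad b_4(2,\pm1)=\mp\tfrac1{16}\overline Q(1,2)D(1,1)\det D.$$
By (1), on every three-state MDP with two actions,
$$\mathbb E[\tau_R]-\mathbb E[\tau_\sigma]=\tfrac1{16}\,\overline Q(1,2)\,(\det D)^2\,h(2)\ \ge\ 0 .$$

## 4. A Converse for Unresponsive Processes

The conditions in Definition 2 might appear to be artifacts of the construction. This section shows that they are necessary, even for strategies that are only safe in expectation.

**Theorem 2.** *If $\sigma$ is safe, then $\tau_\sigma$ and $\tau_R$ have the same distribution on every MDP that is not responsive.*

On an MDP where all actions are equally good, a safe strategy cannot prefer any action, since a small perturbation would make the preferred action worse. The bias is a polynomial, so this constraint spreads to many other MDPs. The next lemma makes this precise.

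**Lemma 2.** *If $\sigma$ is safe, then every $b_t(i,a)$ vanishes at every degenerate tuple of real matrices.*

**Proof.** *Step 1.* Let $\Omega$ be the open set of tuples with positive entries and all row sums less than one. If the row sums are at most $\rho<1$, then $\nu_t\mathbf 1\le\rho^t$. Hence $b=\sum_tb_t$ converges and is continuous on $\Omega$. Multiply (1) by $h$, use $\overline Qh=h-\mathbf 1$, and sum over $t$. This gives a form of the performance difference identity [10]:
$$\mathbb E[\tau_\sigma]-\mathbb E[\tau_R]=\sum_{i,a}b(i,a)\,(Q_ah)(i).\tag{3}$$

Suppose that $Q\in\Omega$ and $Q_1h=\dots=Q_Mh$. Fix $i$ and $a\neq a'$. Add $\varepsilon$ to $Q_a(i,1)$ and subtract it from $Q_{a'}(i,1)$. This changes neither $\overline Q$ nor $h$. The bias sums to zero over the actions, so (3) becomes
$$\varepsilon\,h(1)\,\big(b^\varepsilon(i,a)-b^\varepsilon(i,a')\big),$$
where $b^\varepsilon$ is the total bias at the perturbed tuple. By safety, this is non-positive for small $\varepsilon$ of either sign. Continuity gives $b(i,a)=b(i,a')$, and therefore $b=0$ at $Q$.

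*Step 2.* Suppose that $Q$ has positive entries and that $Q_a\varphi=\psi$ for all $a$, where $\varphi$ is positive. For small $z>0$, the vector $c=\varphi-z\psi$ is positive and the Doob-type transform
$$Q^z_a(i,j)=z\,Q_a(i,j)\,\frac{c(j)}{c(i)}$$
belongs to $\Omega$. The vector $h^z(i)=\varphi(i)/c(i)$ satisfies $Q_a^zh^z=h^z-\mathbf 1$ for all $a$. It is therefore the RAS hitting-time vector of $Q^z$, and Step 1 applies. The transform multiplies the weight of a history of length $t$ ending at $i$ by $z^tc(i)/c(1)$. Consequently
$$\sum_tz^t\,b_t(i,a)(Q)=0$$
for all small $z>0$, and every coefficient is zero.

*Step 3.* Fix an index $l$. The tuples that are degenerate with $\varphi(l)=1$ have a polynomial parametrization. The free parameters are $\psi$, the other coordinates of $\varphi$, and the entries $Q_a(i,j)$ with $j\ne l$. The remaining entries are
$$Q_a(i,l)=\psi(i)-\sum_{j\ne l}Q_a(i,j)\varphi(j).$$
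Near the point where $\varphi=\psi=\mathbf 1$ and all entries are $1/n$, both $Q$ and $\varphi$ are positive. By Step 2, $b_t(i,a)$ vanishes on an open set of parameters, so it vanishes for all parameters. Every degenerate tuple arises for some $l$. □

**Proof of Theorem 2.** Consider the polynomial
$$\Gamma_t=\Pr(\tau_R>t)-\Pr(\tau_\sigma>t)=\sum_{\omega\text{ of length }t}\big(M^{-t}-\sigma[\omega]\big)Q^\omega .$$
By Lemma 2 and (1), it vanishes at every degenerate tuple. Any tuple whose $j$th columns are all zero is degenerate, with $\varphi=e_j$. So, after like terms are collected, every monomial of $\Gamma_t$ contains an edge into every non-goal state. In particular, it is the weight of a history that visits all of them. If $Q$ violates Condition 1, then $\Gamma_t(Q)=0$ for all $t$.

Suppose instead that Condition 1 holds and Condition 2 fails. List the classes $C_1,C_2,\dots$ in the order in which a covering history of positive weight visits them. There are no transitions from a later class to an earlier one. In any tuple with this property, a covering history of nonzero weight skips no class and uses exactly one transition between each pair of consecutive classes. We may therefore set the entries that skip a class to zero without changing any $\Gamma_t(Q)$.

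Let $C_l$ be a degenerate class, and extend its vector $\varphi$ by zero. If $l=1$, then $\varphi$ shows that $Q$ is degenerate, and we are done.

If $l>1$, fix $z\in(0,1)$. Let $Q[Y]$ be the tuple $zQ$ with its entries from $C_{l-1}$ to $C_l$ replaced by an arbitrary array $Y$. Each $\Gamma_t(Q[Y])$ is a linear form in $Y$. For small non-negative $Y$, the tuple $Q[Y]$ is an MDP with row sums less than one. Safety then shows that $\sum_t\Gamma_t(Q[Y])$ converges and is non-negative. Taking $Y$ to have a single nonzero entry, we see that this sum defines a linear form with non-negative coefficients.

When all entries of $Y$ equal one, $\varphi$ shows that $Q[Y]$ is degenerate, so the form takes the value zero. All of its coefficients are therefore zero. Restoring the original entries of $zQ$ gives $\sum_tz^t\Gamma_t(Q)=0$. This holds for all $z\in(0,1)$, so $\Gamma_t(Q)=0$ for all $t$. □

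Theorems 1 and 2 together say that some safe strategy is faster than RAS on a given MDP if and only if that MDP is responsive. They also show why the construction must use $N$.

**Corollary 1.** *A strategy that is safe for $N$ states has the same hitting-time distribution as RAS on every MDP with fewer than $N$ states. Hence a rule that does not use the number of states, and has a smaller mean hitting time than RAS on some MDP, has a larger one on some MDP with one more state.*

**Proof.** Add unreachable non-goal states that lead directly to the goal. The enlarged MDP violates Condition 1, so Theorem 2 applies. □

The failure of balanced wandering for $N\ge3$ found in [4] is a special case, since balanced wandering is strictly faster on some two-state MDPs. No other way of using action counts can repair it without reference to $N$.

## 5. The Size of the Improvement

The gain in (2) is usually very small. This leaves two questions.

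1. How large can the gain of a safe strategy be?
2. Must it become negligible as $N$ grows?

Call the initial state *most remote* if $h(1)=\max_ih(i)$.

**Theorem 3.** *Let $\sigma$ be safe. On every MDP and for every $t$,*
$$\Pr(\tau_\sigma\le t)\le2\Pr(\tau_R\le t).$$
*If the initial state is most remote, then also*
$$\mathbb E[\tau_\sigma]\ge\frac{\mathbb E[\tau_R]+1}2 .$$

**Proof.** Form $Q'$ from $Q$ by redirecting every transition into the goal to state 1. Then $Q'_a\mathbf 1=\mathbf 1$ for all $a$, so $Q'$ is degenerate. By Lemma 2 and (1), $x_u(Q')$ equals the corresponding RAS quantity $x_u^R(Q')$. Since $x_u$ has non-negative coefficients and $Q\le Q'$ entrywise,
$$\Pr(\tau_\sigma\le t)=\sum_{u<t}\sum_{i,a}x_u(i,a)(Q)\Pr(i,N,a)\le\sum_{u<t}\sum_{i,a}x^R_u(i,a)(Q')\Pr(i,N,a)=:U(t).$$
Here $U(t)$ is the expected number of arrivals at the goal by time $t$ when RAS restarts after each arrival. With $F=\Pr(\tau_R\le t)$, we have $U(t)\le F+F^2+\cdots$, which is at most $2F$ when $F\le1/2$. The first claim is trivial when $F>1/2$.

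Under the restarted process, the expectation of $h(s_u)$ falls by one at each epoch and rises by $h(1)$ times the probability of a restart. Thus
$$h(1)U(t)=t+\mathbb E[h(s_t)]-h(1),$$
which is at most $t$ when the initial state is most remote. Writing $y=h(1)$ and $l=\lceil y\rceil$, we obtain
$$\mathbb E[\tau_\sigma]\ge\sum_{t<l}\Big(1-\frac ty\Big)=\frac{y+1}2+\frac{(l-y)(1-l+y)}{2y}\ge\frac{y+1}2 .\qquad\square$$

Consider a combination lock, in which one action at each state advances and the others return to the start. There $\Pr(\tau_R\le t)\le tM^{-n}$, so every safe strategy needs exponential time. An exploration algorithm that solves such problems in polynomial time is therefore slower than RAS on some other MDP, once $N$ is large.

For $N=2$, balanced wandering attains the second bound of Theorem 3, as in the example of the keys. The next theorem shows that the factor of two can be approached for every $N$.

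**Theorem 4.** *For every $N\ge3$ and $\varepsilon>0$, there are a number of actions $M$, a strongly safe strategy $\sigma$, and an MDP whose initial state is most remote, such that*
$$\mathbb E[\tau_\sigma]\le\big(\tfrac12+\varepsilon\big)\,\mathbb E[\tau_R].$$

We will split RAS, over a long block of time, into a mixture of two modes. On every MDP, the two modes will differ only by adding or removing probability at a single state. The modes can then be sampled without replacement as safely as the actions of a two-state MDP. On one particular MDP, the rarer mode almost always finds the goal, so it plays the part of the correct key.

**Proof.** *Step 1: Notation.* Call state $n$ the *hub*, and put $k=n-1\ge1$. Let $m\ge16$ be a power of two, and let $\delta=1/m$. Choose a multiple $K$ of $k$ so large that $K/k$ independent trials with success probability $(4k)^{-k}$ produce at least $\log_2m$ successes with probability at least $1-\delta$. Put
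$$\Lambda=2Km^3,\qquad J=4K^2m^5,\qquad\text{so that}\qquad \frac J{\Lambda^2}=\delta,\qquad\frac{2K\Lambda}J=\delta^2 .$$
Let $L\ge m(K+J)$ be a multiple of $4k$, and let $M=mL$.

Call action $M$ *special*, and put $\chi(a)=1\{a=M\}-1/M$. Give each action a *mark* $\xi(a)\in\{0,\pm e_1,\dots,\pm e_k\}\subset\mathbb R^k$. Each nonzero mark goes to exactly $M/(4k)$ actions, and the special action has mark $0$. Both $\chi$ and $\xi$ sum to zero over the actions.

An *excursion* runs from the hub to the next visit to the hub. A *block* is a run of $L$ excursions $\gamma_1,\dots,\gamma_L$, cut short if the goal is reached. Let $\xi_v$ and $\chi_v$ be the values of $\xi$ and $\chi$ at the first action of $\gamma_v$. Call $\gamma_v$ *ordinary* if that action is not special, and let $O_v$ indicate this event. Let $\zeta_v=e_j\in\mathbb R^k$ if $\gamma_v$ has state sequence $n,j,n$, and let $\zeta_v=0$ otherwise.

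Divide the first $K$ excursions into *trials* of $k$ consecutive excursions. For trial $u$, define
$$\Phi_u(x,y)=\det(\xi_{uk-k+1},\dots,\xi_{uk-1},x)\,\det(\zeta_{uk-k+1},\dots,\zeta_{uk-1},y),\qquad \Delta_u=\Phi_u(\xi_{uk},\zeta_{uk}).$$
Then $\Delta_u\in\{0,\pm1\}$ and $|\Phi_u(x,\zeta_v)|\le\|x\|_\infty$.

Imagine a gambler who starts with fortune $\delta$ and wins $\lambda_u\Delta_u$ in trial $u$. The stake $\lambda_u$ is the entire current fortune, unless that fortune is $1$, in which case it is $0$. The fortune stays in $\{0,\delta,2\delta,4\delta,\dots,1\}$. Hence $\lambda_u\in[0,1]$ depends only on earlier trials, and
$$X:=\sum_u\lambda_u\Delta_u\in[-\delta,1-\delta].$$

For $K<v<w\le\min(v+J,L)$, let $G_{vw}$ indicate that

- all excursions before $\gamma_w$, except possibly $\gamma_v$, are ordinary, and
- $\|\xi_{v+1}+\dots+\xi_i\|_\infty<\Lambda$ whenever $v<i<w$.

Put $G_{vw}=0$ for all other pairs. Finally, define
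$$Z_w=\frac1J\sum_{v}\sum_uG_{vw}\lambda_u\Big(O_v\Delta_u\chi_w-k\,\chi_v\Phi_u(\xi_w,\zeta_v)\Big),\qquad\Theta_w=\delta+(1-2\delta)\sum_{i\le w}Z_i .\tag{4}$$
The number $Z_w$ is determined by $\gamma_1,\dots,\gamma_{w-1}$ and the first action of $\gamma_w$. Its average over that action is zero.

*Step 2: The two modes.* Put $\overline G_w=\frac1J\sum_vG_{vw}O_v\in[0,1]$. Then
$$\sum_{i\le w}Z_i=X\sum_{i\le w}\overline G_i\chi_i-C_w,\qquad C_w=\frac kJ\sum_v\chi_v\sum_u\lambda_u\Phi_u\Big(\sum_{i\le w}G_{vi}\xi_i,\ \zeta_v\Big).\tag{5}$$
Since $\overline G_i$ vanishes after the first excursion that is not ordinary, $\sum_{i\le w}\overline G_i\chi_i$ lies in $[-\delta,1]$. So does its product with $X$.

For fixed $v$, the indicator $G_{vi}$ is non-increasing in $i>v$. The inner sum in $C_w$ is therefore a stopped partial sum of marks, with norm at most $\Lambda$. It is zero if an excursion before $\gamma_v$ is not ordinary, so the contributing values of $|\chi_v|$ total at most $1+\delta\le 2$. Hence
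$$|C_w|\le2K\Lambda/J=\delta^2 .$$
Because $(1-2\delta)(\delta+\delta^2)<\delta$ and $\delta+(1-2\delta)(1+\delta^2)<1$, we have $0<\Theta_w<1$ on every path.

Write $\Theta_w(a)$ for the value of $\Theta_w$ when excursion $w$ begins with $a$. In *mode 1* and *mode 0*, respectively, the agent begins excursion $w$ with action $a$ with probability
$$\frac{\Theta_w(a)}{M\,\Theta_{w-1}}\qquad\text{and}\qquad\frac{1-\Theta_w(a)}{M(1-\Theta_{w-1})}.$$
Away from the hub, both modes choose uniformly. A path on which $w$ excursions have begun has its RAS probability multiplied by $\Theta_w/\delta$ in mode 1, and by $(1-\Theta_w)/(1-\delta)$ in mode 0. Thus choosing mode 1 with probability $\delta$, independently for each block, is exactly RAS.

Our strategy $\sigma$ follows RAS until it reaches the hub. It then draws the modes of successive blocks *without replacement* from an urn containing one 1 and $m-1$ zeros. The urn is refilled after each group of $m$ blocks.

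*Step 3: Strong safety.* Take any MDP, and run a block under RAS starting at time zero. Let $T_w$ be the time at which excursion $w$ begins. Appendix A shows that there are a real number $d$ and numbers $f_{w,t}\ge0$ such that, for every non-goal state $j$,
$$\mathbb E_R\big[Z_w;\ T_w=t,\ s_{t+1}=j\big]=d\,f_{w,t}\,1\{j=n\}.\tag{6}$$

Let $\mathcal E$ be either the event that the block completes its $L$th excursion at time $t'$, or the event that it is still in progress at time $t'$ in a given non-goal state. Let $F(\theta)$ be the probability of $\mathcal E$ in mode $\theta$. By Step 2,
$$F(1)-F(0)=\frac{1-2\delta}{\delta(1-\delta)}\sum_w\sum_{t<t'}\mathbb E_R\big[Z_w;\ T_w=t,\ \mathcal E\big].$$
Given a path up to time $t+1$ with $T_w=t$, the RAS probability of $\mathcal E$ depends only on $w$, $t$ and $s_{t+1}$. It is zero if $s_{t+1}$ is the goal. By (6), $F(1)-F(0)$ is a non-negative multiple of $d$. All these functions $F$ are therefore monotone in the same direction.

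Now partition the event $\{s_t=j\}$ by the time of first arrival at the hub and the durations of the completed blocks. The part on which the hub has not been reached has the same probability under $\sigma$ and RAS. Given the modes $\theta_1,\theta_2,\dots$, the probability of each other part is a non-negative constant times a product $F_1(\theta_1)F_2(\theta_2)\cdots$ of such functions.

Different groups have independent modes. Padding the last group with functions equal to one, it suffices to show that
$$\frac1m\sum_{b=1}^mF_b(1)\prod_{c\ne b}F_c(0)\le\prod_{b=1}^m\big(\delta F_b(1)+(1-\delta)F_b(0)\big).$$
By continuity, we may assume $F_b(0)>0$ and write $F_b(1)=(1+y_b)F_b(0)$. The inequality becomes $1+\delta\sum_by_b\le\prod_b(1+\delta y_b)$. This follows by induction, because the $y_b\ge-1$ all have the same sign. Hence $\sigma$ is strongly safe.

*Step 4: An MDP with a large gain.* From states $1,\dots,k$, let every action lead to the hub. From the hub, let the special action lead to the goal, let actions with mark $+e_j$ lead to state $j$, and let all other actions stay at the hub. Then $h(1)=\dots=h(k)=h(n)+1$, so the initial state is most remote.

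Under RAS, condition on the event $\mathcal A_w$ that excursion $w$ is the first in the block to begin with the special action, where $K+J<w\le L$. The earlier excursions are then independent and identically distributed. In this MDP, $\zeta_v\neq0$ implies $\xi_v=\zeta_v$. So $\Delta_u\in\{0,1\}$, and $\Delta_u=1$ with probability at least $(4k)^{-k}$. By the choice of $K$, we have $X\ge0$ and $\mathbb E_R[X\mid\mathcal A_w]\ge(1-\delta)^2$.

The marks are symmetric with squared length at most one. Kolmogorov's maximal inequality, summed over the coordinates, gives
$$\mathbb E_R[\overline G_w\mid\mathcal A_w]\ge1-J/\Lambda^2=1-\delta .$$
Moreover, $\overline G_w$ and $X$ are conditionally independent. On $\mathcal A_w$, Equation (5) gives
$$\Theta_w\ge\delta+(1-2\delta)\big(X\overline G_w-\delta-\delta^2\big)\ge(1-2\delta)X\overline G_w .$$
The RAS probability of $\mathcal A_w$ is at least $(1-\delta)/M$. A block in mode 1 therefore reaches the goal with probability at least
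$$\sum_{w=K+J+1}^{L}\frac{\mathbb E_R[\Theta_w;\mathcal A_w]}{\delta}\ \ge\ \frac{L-K-J}{\delta M}\,(1-2\delta)(1-\delta)^4\ \ge\ 1-7\delta .$$

The expected number $B$ of blocks begun by $\sigma$ is thus finite. The mode-1 block has mean position $(m+1)/2$ in its group, so
$$B\le\frac{m+1}2+7\delta(m+B).$$
The expected number of visits to the hub is at most
$$LB\le\frac M2\cdot\frac{1+15\delta}{1-7\delta},$$
whereas under RAS it is $M$.

By (6), in either mode, the probability that excursion $w$ begins and moves to $j\le k$ is $\overline Q(n,j)=1/(4k)$ times the probability that it begins. So under both $\sigma$ and RAS, the expected hitting time is one plus $5/4$ times the expected number of visits to the hub. Taking $m$ large completes the proof. □

## 6. Conclusions

A uniform improvement on random action selection exists for every known number of states. A single strategy is strictly faster on all responsive processes, and no safe strategy is faster on any other process. From the most remote state, the supremum of the safe speed-up over all numbers of actions is exactly two, for every $N$. Several questions remain.

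*Does the bound on the mean hold from every initial state?* The first inequality of Theorem 3 is unrestricted. The second uses the assumption that the initial state is most remote, and we do not know whether that assumption can be removed.

*Can one strategy achieve large safe gains on many processes at once?* The strategy of Theorem 1 gains wherever gain is possible, but usually by very little. The strategy of Theorem 4 is safe on every process, but it needs many actions and its large gain is tailored to one process. The best factor for a fixed $M$ and $N\geq3$ is also unknown.

*What happens when the agent knows more about the process?* Lemma 2 relies on a large family of competing processes. Within a smaller class, such as deterministic or reversible environments, safety is a weaker requirement and the limits proved here need not apply.

## Abbreviations

| | |
|---|---|
| MDP | Markov Decision Process |
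| RAS | Random Action Selection |

## Appendix A. Proof of Equation (6)

For each non-goal state $j$, define
$$V_j=\frac1M\sum_a\xi(a)Q_a(n,j)\in\mathbb R^k,\qquad\alpha_j=\frac1M\sum_a\chi(a)Q_a(n,j).$$
Let $\pi(\gamma)$ be the RAS probability of a completed excursion $\gamma$. Fix $w,t,j$, a trial $u$, and an index $v$ with $K<v<w\le\min(v+J,L)$. By (4), it suffices to evaluate
$$\mathbb E_R\Big[G_{vw}\lambda_u\big(O_v\Delta_u\chi_w-k\chi_v\Phi_u(\xi_w,\zeta_v)\big);\ T_w=t,\ s_{t+1}=j\Big].\tag{A1}$$
This is a sum over excursions $\gamma_1,\dots,\gamma_{w-1}$ of total length $t$, weighted by $\prod_i\pi(\gamma_i)$. Summing over the next action replaces $\chi_w$ by $\alpha_j$ and $\xi_w$ by $V_j$.

In the second term, exchange the summation variables $\gamma_v$ and $\gamma_{uk}$. This preserves the weight, the total length, the stake $\lambda_u$, and the partial-sum condition in $G_{vw}$. After the exchange, the two terms share the following properties.

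1. Every excursion outside trial $u$ is required to be ordinary.
2. Wherever an excursion in trial $u$ is required to be ordinary, the requirement is redundant. Its mark is a column of a determinant, and the special action has mark zero.
3. The summand is zero unless all $k$ excursions of trial $u$ have length two, since their vectors $\zeta$ are the columns of a determinant.

Summing over the excursions outside trial $u$, which must have total length $t-2k$, therefore gives the same non-negative factor in both terms. Renumber the excursions of trial $u$ as $1,\dots,k$. The remaining factor is
$$\sum_{\gamma_1,\dots,\gamma_k}\ \prod_{l=1}^k\pi(\gamma_l)\ \det(\zeta_1,\dots,\zeta_k)\Big[\alpha_j\det(\xi_1,\dots,\xi_k)-k\chi_k\det(\xi_1,\dots,\xi_{k-1},V_j)\Big].\tag{A2}$$

Over the excursions with state sequence $n,i,n$, the sum of $\pi\xi$ is $\overline Q(i,n)V_i$ and the sum of $\pi\chi$ is $\overline Q(i,n)\alpha_i$. The determinant of the $\zeta_l$ is zero unless the middle states form a permutation of $1,\dots,k$, in which case it is the sign of that permutation. With $\rho=\prod_{i\le k}\overline Q(i,n)\ge0$, multilinearity shows that (A2) equals
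$$k!\,\rho\Big[\alpha_j\det(V_1,\dots,V_k)-\sum_{i=1}^k\alpha_i\det(V_1,\dots,V_{i-1},V_j,V_{i+1},\dots,V_k)\Big]=k!\,\rho\,\det\begin{pmatrix}V_1&\cdots&V_k&V_j\\ \alpha_1&\cdots&\alpha_k&\alpha_j\end{pmatrix}.$$
For $j\le k$, the last matrix has a repeated column, so (A1) is zero. For $j=n$, call its determinant $d$. This number does not depend on $u,v,w$ or $t$, and (A1) is a non-negative multiple of it. Summing over $u$ and $v$ proves (6). □
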